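# Upward unsplittable flow on trees is NP-hard to approximate within any constant

Claude

*Autonomous unpublished manuscript*

**Abstract** An instance of the Unsplittable Flow problem (UFP) on a rooted tree is *upward* if every task joins a vertex to one of its ancestors. Adamaszek, Chalermsook, Ene and Wiese (Math. Program., 2018) gave a QPTAS for upward instances with linear profits and quasi-polynomially bounded demands, and proved APX-hardness for arbitrary demands. We show that, with arbitrary demands, these instances are NP-hard to approximate within every constant factor. Under the Exponential Time Hypothesis, it follows that no single constant factor is achievable in polynomial time throughout the quasi-polynomial range covered by the QPTAS. We also prove, unconditionally, that upward instances have no polynomial-size linear or semidefinite extended formulation whose integrality gap is constant over all profit vectors. Hence no such formulation has a contention resolution scheme with constant parameters. The proofs rest on a recursive construction in which copies of an instance act as the edge costs of a group Steiner problem.

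**Keywords** Unsplittable flow problem · Hardness of approximation · Extended formulations

**Mathematics Subject Classification** 68Q17 · 68W25 · 90C22

## 1 Introduction

In the Unsplittable Flow problem on trees, tasks compete for the capacity of the edges, and we look for a most profitable set of tasks that can be routed together. The problem is a basic test for relaxations and rounding methods, because its natural LP has a linear integrality gap already on a path [4].

On paths this obstacle has been overcome for linear objectives. A constant factor approximation [3] was followed by a polynomial-size extended formulation with constant integrality gap [2], and eventually by a PTAS [11]. On trees, a constant factor is known when no demand exceeds the smallest capacity [6]. Without this assumption, Chekuri, Ene and Korula [5] achieve $O(\log^2 n)$. The problem is APX-hard [10], and the existence of a constant factor approximation is listed as open in [15].

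Adamaszek, Chalermsook, Ene and Wiese [1] advanced the tree case in two ways. First, they gave a polynomial-size extended formulation with a contention resolution (CR) scheme in the sense of [7]. It yields an $O(k\log n)$ approximation on trees of pathwidth $k$, even for submodular objectives. Second, they identified *upward instances* as a tractable generalization of paths. Let $\Delta=\max\{2,d_{\max}/d_{\min}\}$ denote the spread of the demands. For linear profits and fixed $\epsilon>0$, they compute a $(1+\epsilon)$ approximation for upward instances in time $n^{\mathrm{poly}(\log n)\log\Delta}$. For unrestricted $\Delta$ they prove APX-hardness.

One might expect that giving up a constant factor removes the dependence on $\Delta$, and that upward instances, like paths, have a compact relaxation with constant gap. We rule out both possibilities, the first assuming $\mathrm P\ne\mathrm{NP}$.

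**Our contributions.** All our lower bounds concern upward instances with linear profits. They therefore also apply to general tasks, submodular objectives and bag constraints.

**Theorem 1** *For every constant $C$, it is NP-hard to approximate upward instances of UFP on trees, with demands encoded in binary, within a factor $C$. Moreover, there is an absolute constant $c>0$ such that:*

*(a) For every sufficiently large fixed $k$, achieving ratio $c\log\log k/\log\log\log k$ is NP-hard on upward instances of pathwidth at most $k$.*

*(b) No quasi-polynomial time algorithm achieves ratio $c\log\log\log n/\log\log\log\log n$ on upward instances, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{poly}(\log n)})$.*

Thus the same problem has a QPTAS when demands are written in unary, and lies outside APX when they are written in binary, unless $\mathrm P=\mathrm{NP}$. We know of no published hardness factor for UFP on trees beyond the APX-hardness results of [1,10].

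Our second result limits how much faster the approximation scheme can become if we settle for a large constant factor. It assumes the Exponential Time Hypothesis (ETH).

**Theorem 2** *Assume ETH. For every constant $C$ there is a $\gamma>0$ such that:*

*(a) No $C$-approximation for upward instances runs in time $n^{\mathrm{poly}(\log n)\log^{\gamma}\Delta}$.*

*(b) There is no polynomial time $C$-approximation for upward instances with demands at most $2^{(\log n)^{1/\gamma}}$.*

For one small ratio $1+\epsilon_0$, part (a) is proved in [1] with every $\gamma<1$. Our exponent is smaller, but the ratio is arbitrary.

Our last result needs no complexity assumption. As in [1], the feasible region of a relaxation may depend on the tree, the capacities and the tasks, but not on the objective.

**Theorem 3** *For every constant $C$ there is an infinite family of upward instances for which every linear or semidefinite extended formulation with integrality gap at most $C$ has size $n^{\Omega_C(\log n/\log\log n)}$. The same bound holds for formulations that admit a $(b,c)$-balanced CR scheme with $bc\ge 1/C$.*

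These bounds remain far below the upper bound $O(\log^2 n)$, and we do not determine the optimal ratio.

**Our techniques.** A path with geometrically growing capacities can enforce that at most one task is selected from each of many bags. Such staircases appear in [4] and are used for this purpose in [1]. They turn the profit of long tasks with small demands into a coverage function. Short tasks with large demands act as costs, since they must be given up wherever a long task passes. Together, the two kinds of tasks encode a group Steiner problem in which the best ratio of coverage to cost is hard to approximate.

This alone gives no large gap, since discarding one of the two kinds of tasks loses at most a factor two. Our main idea is to let the short tasks be copies of the instance built so far. Roughly, if that instance has optimum $V$, the next one has optimum
$$V+\delta\cdot\max\,(\text{coverage}-V\cdot\text{cost})$$
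for a small $\delta>0$. Iterating drives the optimum toward the best ratio. For this recurrence to hold, crossing a copy must destroy essentially all of its value, although a path meets only a tiny part of it. A stacking operation achieves this.

**Other related work.** Large gaps are known for particular relaxations of UFP on trees: $\Omega(\sqrt{\log n})$ for the LP with all rank constraints [9], and further bounds for the Sherali–Adams [5] and knapsack intersection [15] hierarchies. Theorem 3 covers arbitrary formulations and relies on Lee, Raghavendra and Steurer [16].

The set system in Sect. 3.1 is a weighted form of Feige's construction for maximum coverage [8]. The accumulation of coverage losses over the levels of a tree, used in Sect. 3.2, is the idea behind the group Steiner lower bounds of [12,13]; see [18] for recent work on that problem. We prove the versions of these two ingredients that we need.

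## 2 Preliminaries

**Formal problem definitions.** An instance consists of a rooted tree with edge capacities $u_e$ and a set $\mathcal T$ of tasks. Task $i$ has a path $p_i$, a demand $d_i$ and a profit $w_i\ge0$. All paths in this paper join a vertex to an ancestor. A set $S\subseteq\mathcal T$ is *feasible* if $\sum_{i\in S:\,e\in p_i}d_i\le u_e$ for every edge $e$. We write OPT for the largest profit of a feasible set. The *size* $n$ is the number of vertices plus the number of tasks. We use rational profits, which can be scaled to integers.

**Relaxations.** A *relaxation of size $s$* is a set $Q\subseteq[0,1]^{\mathcal T}$ that contains the indicator vectors of all feasible sets and is an affine image of $\{Y\in\mathcal L:Y\succeq0\}$. Here $\mathcal L$ is an affine space of symmetric $s\times s$ matrices. Linear extended formulations with $s$ inequalities correspond to diagonal matrices. The *integrality gap* of $Q$ is at most $C$ if $\max_{y\in Q}w\cdot y\le C\cdot\mathrm{OPT}$ for every $w\ge0$.

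Given $y\in Q$, a $(b,c)$-balanced CR scheme produces a random feasible set that contains each task $i$ with probability at least $bc\,y_i$. It therefore bounds the integrality gap by $1/(bc)$.

**Ranked instances.** We specify demands and capacities combinatorially. In a *ranked instance*, every task and every edge has a positive integer rank $\rho(\cdot)$, and every edge is either a *gate* or *tight*. We require:

- (R1) Every task using an edge $e$ has rank at most $\rho(e)$.
- (R2) The bottom edge of each task $i$ is tight and has rank $\rho(i)$.

The lower endpoint of $p_i$ is the *port* of $i$. With $R=2|\mathcal T|$, task $i$ gets demand $R^{\rho(i)}$. A tight edge $e$ gets capacity $R^{\rho(e)}$, and a gate $e$ gets capacity $\frac32R^{\rho(e)}$.

**Lemma 1** *A set $S$ of tasks of a ranked instance is feasible if and only if:*

- *(F1) no edge $e$ is used by two tasks of $S$ of rank $\rho(e)$, and*
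- *(F2) a tight edge $e$ used by a task of $S$ of rank $\rho(e)$ is used by no other task of $S$.*

*Proof* Both conditions are clearly necessary. They are sufficient by (R1), because the tasks of rank below $\rho(e)$ have total demand at most $|\mathcal T|R^{\rho(e)-1}=\frac12R^{\rho(e)}$. □

**Formulas.** A *formula* $\phi$ is a nonempty list of clauses, each on three distinct variables out of $N$. For $x\in\{0,1\}^N$, let $\mathrm{val}_\phi(x)$ be the fraction of clauses that $x$ satisfies. We call $\phi$ *far* if $\mathrm{val}_\phi(x)\le9/10$ for all $x$. We use three known results.

**Theorem 4** ([14]) *It is NP-hard to distinguish satisfiable formulas from far formulas.*

In the *clause–variable game*, a referee draws a uniform clause of $\phi$ and a uniform variable of this clause. The first player sees the clause and answers with one of its seven satisfying assignments. The second sees the variable and answers with a bit. They win if their answers agree. For a far formula they win with probability at most $29/30$, so the parallel repetition theorem gives the following.

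**Theorem 5** ([17]) *There is an absolute constant $c_0>0$ such that, for every far formula, the players win all of $r$ independent parallel copies of the game with probability at most $2^{-c_0r}$.*

Let $\mathcal U$ be a linear space of real functions on $\{0,1\}^N$. We say that $\mathcal U$ *refutes* $\phi$ if, for some $t<1$, the function $t-\mathrm{val}_\phi$ is a sum of squares of functions in $\mathcal U$.

**Theorem 6** ([16, Theorem 1.5]) *A space that refutes every far formula on $N$ variables has dimension $N^{\Omega(\log N/\log\log N)}$.*

## 3 A gap construction for upward instances

In this section we prove the theorem from which all our results follow. In it, the formula affects only the profits. We call a function on $\{0,1\}^N$ *$d$-conical* if it is a sum of nonnegative functions, each depending on at most $d$ variables.

**Theorem 7** *For every integer $H\ge2$ there are $K=2^{2^{O(H\log H)}}$, a positive integer $\kappa$, and $\beta>1/2$ with the following property. For every $N\ge3$ there is an upward instance without profits that has size $N\le n\le N^K$, pathwidth at most $K$, and demands at most $2^{n^2}$. It has feasible sets $S_x$, one for each $x\in\{0,1\}^N$, such that every formula $\phi$ on $N$ variables has a profit vector $w_\phi\ge0$ satisfying:*

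- *(Completeness) The function $x\mapsto w_\phi(S_x)-\beta+\beta\kappa(1-\mathrm{val}_\phi(x))$ is $3\kappa$-conical. In particular, $\mathrm{OPT}\ge\beta$ if $\phi$ is satisfiable.*
- *(Soundness) If $\phi$ is far, then $\mathrm{OPT}\le21/H$.*

*The instance and $w_\phi$ can be computed in time $(N^K|\phi|)^{O(1)}$.*

Throughout the section we fix $H$ and $N$, and we set
$$r=\Big\lceil\frac{\log_2H}{c_0}\Big\rceil,\qquad q=7^r,\qquad \kappa=Hr2^r,$$
$$\delta=\frac{H}{q+q^2+\dots+q^H},\qquad D=\lceil1/\delta\rceil,\qquad B=D^2H^2 .$$

### 3.1 A set system with overlaps

Let $a$ range over all $r$-tuples of possible clauses on the $N$ variables, and let $b$ range over all $r$-tuples of variables. Write $a\sim b$ if $b_j$ occurs in $a_j$ for every $j$. An *answer* $\sigma$ to $a$ consists of a satisfying assignment for each of its clauses, so $a$ has $q$ answers. If $a\sim b$, then $\sigma$ induces a string $\sigma|_b\in\{0,1\}^r$.

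The universe $\Omega$ consists of all pairs $(b,\chi)$, where $\chi$ is a map from $\{0,1\}^r$ to $\{a:a\sim b\}$. The indexed family $\mathcal A$ contains, for each $a$ and each answer $\sigma$ to $a$, the set
$$A(a,\sigma)=\{(b,\chi):a\sim b\text{ and }\chi(\sigma|_b)=a\}.$$
Neither $\Omega$ nor $\mathcal A$ depends on a formula.

A formula $\phi$ determines the distribution of the questions $(a,b)$ in the repeated game. We derive from it a distribution $\nu$ on $\Omega$. Draw $b$, and then draw each value $\chi(\tau)$ independently from the distribution of $a$ given $b$. Then
$$\nu(A(a,\sigma))=\sum_b\Pr[b]\Pr[a\mid b]=\Pr[a],\qquad\text{and so}\qquad\sum_{A\in\mathcal A}\nu(A)=q. \tag{1}$$
For $\mathcal B\subseteq\mathcal A$, let $\mathrm{size}(\mathcal B)=\sum_{A\in\mathcal B}\nu(A)$ and $\mathrm{cov}(\mathcal B)=\nu(\bigcup\mathcal B)$.

An assignment $x$ defines an answer $\sigma_x(a)$ to each $a$. It follows $x$ on the clauses that $x$ satisfies, and uses a fixed satisfying assignment on each other clause. Let $\mathcal B_x$ consist of the sets $A(a,\sigma_x(a))$ for all $a$.

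**Lemma 2** *For every formula $\phi$, we have $\mathrm{size}(\mathcal B_x)=1$ for all $x$, and the function $x\mapsto\mathrm{cov}(\mathcal B_x)^H-1+\kappa(1-\mathrm{val}_\phi(x))$ is $3\kappa$-conical.*

*Proof* The first claim follows from (1).

An element $\omega=(b,\chi)$ lists $r2^r$ clauses in the values of $\chi$. Let $v_\omega(x)$ count, with multiplicity, those that $x$ violates. Let $g_\omega(x)\in\{0,1\}$ indicate whether $\mathcal B_x$ covers $\omega$. Both depend only on the variables of the listed clauses. If $v_\omega(x)=0$, then $a=\chi(x|_b)$ satisfies $\sigma_x(a)|_b=x|_b$, and so $g_\omega(x)=1$. Hence, for all $\omega_1,\dots,\omega_H$, the function
$$\prod_{j=1}^Hg_{\omega_j}(x)-1+\sum_{j=1}^Hv_{\omega_j}(x)$$
is nonnegative and depends on at most $3\kappa$ variables.

Average over independent $\omega_j\sim\nu$. Each listed clause is marginally uniform in $\phi$, so the average is the function in the statement. □

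For a far formula, every subfamily that is not very small wastes part of its size on overlaps.

**Lemma 3** *If $\phi$ is far, then for all $\mathcal B\subseteq\mathcal A$ and $\theta\in[1/H,1/2]$,*
$$\mathrm{cov}(\mathcal B)\le(1-\theta)\,\mathrm{size}(\mathcal B)+5\theta^2 .$$

*Proof* Let $L(a)=\{\sigma:A(a,\sigma)\in\mathcal B\}$ and $z=\mathrm{size}(\mathcal B)=\mathbb E|L(a)|$. For $b$ of positive probability and $\tau\in\{0,1\}^r$, define
$$y_{b,\tau}=\Pr\big[\sigma|_b=\tau\text{ for some }\sigma\in L(a)\ \big|\ b\big].$$
Put $z_b=\sum_\tau y_{b,\tau}$ and $m_b=\max_\tau y_{b,\tau}$. Note that $\mathbb Ez_b\le z$.

We first bound $\mathbb Em_b$. Let the second player answer with a string $\tau$ attaining $m_b$. Let the first player answer uniformly from $L(a)$, or arbitrarily if $L(a)$ is empty. Let $X$ indicate that $L(a)$ contains an answer agreeing with that of the second player. By Theorem 5, $\mathbb E[X/|L(a)|]\le1/H\le\theta$, where $0/0=0$. Cauchy–Schwarz gives
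$$\mathbb Em_b=\mathbb EX\le\sqrt{\theta z}\le(z+\theta)/2. \tag{2}$$

Now fix $b$, and list the numbers $y_{b,\tau}$ as $y_1,\dots,y_{2^r}$. Put $f_j=1-\prod_{i\le j}(1-y_i)$, so that $f_j-f_{j-1}=(1-f_{j-1})y_j$. The values of $\chi$ are independent, so $(b,\chi)$ is covered with probability $f_{2^r}$.

Let $j$ be the first index with $f_j\ge2\theta$, or $j=2^r$ if there is none. Then $f_j\le2\theta+m_b$ and $f_j\le\sum_{i\le j}y_i$. Each later increment is at most $(1-2\theta)y_i$. Therefore
$$f_{2^r}\le f_j+(1-2\theta)(z_b-f_j)\le(1-2\theta)z_b+2\theta(2\theta+m_b).$$
Averaging over $b$ and applying (2) gives $\mathrm{cov}(\mathcal B)\le(1-2\theta)z+4\theta^2+\theta(z+\theta)$, as claimed. □

### 3.2 Covering by boxes

For a sequence $\mathbf A=(A_1,\dots,A_j)$ of sets, write $\nu(\mathbf A)=\prod_i\nu(A_i)$. We use the same product notation for other sequences and distributions. For $\mathcal F\subseteq\mathcal A^H$, let $\mathcal F_j$ be the set of prefixes of length $j$ of members of $\mathcal F$. Define
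$$\mathrm{cov}(\mathcal F)=\nu^H\Big(\bigcup_{\mathbf A\in\mathcal F}A_1\times\dots\times A_H\Big),\qquad \mathrm{cost}(\mathcal F)=\frac1H\sum_{j=1}^H\sum_{\mathbf A\in\mathcal F_j}\nu(\mathbf A).$$
If $x$ satisfies $\phi$, then $\mathcal B_x^H$ has coverage 1 and cost 1. For a far formula, the ratio of coverage to cost is much smaller.

**Lemma 4** *If $\phi$ is far, then $\mathrm{cov}(\mathcal F)\le\frac{20}H\,\mathrm{cost}(\mathcal F)$ for every $\mathcal F\subseteq\mathcal A^H$.*

*Proof* For $\mathbf A\in\mathcal F_j$, let $X_{\mathbf A}\subseteq\Omega^{H-j}$ be the union of the boxes $A_{j+1}\times\dots\times A_H$ over all continuations of $\mathbf A$ in $\mathcal F$. Put
$$z_j=\sum_{\mathbf A\in\mathcal F_j}\nu(\mathbf A),\qquad P_j=\sum_{\mathbf A\in\mathcal F_j}\nu(\mathbf A)\,\nu^{H-j}(X_{\mathbf A}).$$
Then $P_H=z_H$, and $\mathrm{cov}(\mathcal F)\le P_1$ by the union bound.

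Let $1\le j<H$ and $\mathbf A\in\mathcal F_j$. For fixed $\boldsymbol\omega'\in\Omega^{H-j-1}$, the section $\{\omega:(\omega,\boldsymbol\omega')\in X_{\mathbf A}\}$ is the union of the family
$$\{A:\mathbf AA\in\mathcal F_{j+1}\text{ and }\boldsymbol\omega'\in X_{\mathbf AA}\}.$$
Apply Lemma 3 to this family, average over $\boldsymbol\omega'$, multiply by $\nu(\mathbf A)$, and sum over $\mathbf A$. For every $\theta\in[1/H,1/2]$ we obtain
$$P_j\le(1-\theta)P_{j+1}+5\theta^2z_j .$$
With $m=H-j$, the value $\theta=2/(m+3)$ lies in this range. It gives
$$(m+2)(m+3)P_j\le(m+1)(m+2)P_{j+1}+20z_j .$$
These inequalities telescope to
$$(H+1)(H+2)P_1\le6z_H+20\sum_{j=1}^{H-1}z_j\le20H\,\mathrm{cost}(\mathcal F).\qquad\square$$

### 3.3 Stacking an instance

Let $I$ be a ranked instance with task set $\mathcal T$ and total profit $W>0$. Let $\mu(i)=w_i/W$.

The *stack* $J$ of $I$ contains a copy $I_\pi$ of $I$ for every sequence $\pi$ of fewer than $B$ tasks. Its root is the root of the copy indexed by the empty sequence. The root of $I_{\pi i}$ is identified with the port of task $i$ in $I_\pi$. Ranks and edge types are unchanged, and the profits in $I_\pi$ are multiplied by $\mu(\pi)/B$.

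The copies are edge-disjoint, and their multipliers sum to 1. Hence selecting the same feasible set $S$ in every copy gives a feasible set of $J$ with profit $w(S)$.

An *exit* is a sequence $\pi=(i_1,\dots,i_B)\in\Pi:=\mathcal T^B$. Its $j$-th task is the task $i_j$ in the copy $I_{i_1\dots i_{j-1}}$. Its *exit vertex* is the port of its last task. The path from the root to this vertex contains the bottom edges of all $B$ tasks of $\pi$.

An exit is *open* for a set $S$ if $S$ contains none of its $B$ tasks. Let $\mathrm{op}(S)$ be the total $\mu$-measure of the open exits. The next lemma shows that keeping a fraction of the exits open forfeits almost the same fraction of the value.

**Lemma 5** *If $\mathrm{OPT}(I)\le V$, then every feasible set $S$ of $J$ has profit at most $(1-\mathrm{op}(S))V+W/B$.*

*Proof* Draw $i_1,\dots,i_B$ independently from $\mu$. Let $Y_j$ be the profit of $S$ in the copy $I_{i_1\dots i_{j-1}}$, measured before scaling. Then $Y_j\le V$, and the profit of $S$ equals $\frac1B\mathbb E\sum_jY_j$.

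Let $O_j$ be the event that none of the first $j$ tasks of the exit is in $S$. Given $i_1,\dots,i_{j-1}$, the $j$-th task is in $S$ with probability $Y_j/W$. Consequently
$$\mathbb E\Big[\mathbf 1_{O_B}\sum_jY_j\Big]\le\sum_j\mathbb E[\mathbf 1_{O_{j-1}}Y_j]=W\sum_j\Pr[O_{j-1}\setminus O_j]\le W .$$
The complement of $O_B$ has probability $1-\mathrm{op}(S)$, and on it we use $\sum_jY_j\le BV$. □

### 3.4 Extending an instance

We now combine the stack $J$ with the set system to build a new ranked instance $I^+$.

**Staircase.** A *bag* is a pair $(\boldsymbol\omega,\boldsymbol\pi)\in\Omega^H\times\Pi^H$. Number the bags $1,\dots,L$. From a new root, a path of $L$ gates descends to a vertex $v$. Their ranks are $1,\dots,L$ from top to bottom.

**Old tasks.** For all $j\in\{1,\dots,H\}$, $\mathbf A\in\mathcal A^j$ and $\boldsymbol\pi\in\Pi^{j-1}$, we add a copy $J[\mathbf A,\boldsymbol\pi]$ of $J$, with all ranks increased by $L$. If $j=1$, its root is $v$. Otherwise its root is the exit vertex of $\pi_{j-1}$ in $J[(A_1,\dots,A_{j-1}),(\pi_1,\dots,\pi_{j-2})]$.

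The profits in $J[\mathbf A,\boldsymbol\pi]$ are multiplied by $\frac\delta H\nu(\mathbf A)\mu(\boldsymbol\pi)$. By (1), these multipliers sum to $\frac\delta H\sum_{j=1}^Hq^j=1$.

**New tasks.** Consider a bag $(\boldsymbol\omega,\boldsymbol\pi)$ with number $\ell$, and a sequence $\mathbf A\in\mathcal A^H$ with $\omega_j\in A_j$ for all $j$. We attach a new leaf, by a tight edge of rank $\ell$, to the exit vertex of $\pi_H$ in $J[\mathbf A,(\pi_1,\dots,\pi_{H-1})]$. The new task $(\boldsymbol\omega,\boldsymbol\pi,\mathbf A)$ runs from the upper end of gate $\ell$ down to this leaf. It has rank $\ell$ and profit $\delta\,\nu(\boldsymbol\omega)\mu(\boldsymbol\pi)$.

The instance $I^+$ is upward and satisfies (R1) and (R2). Its total profit is
$$W+\delta q^H\le W+H. \tag{3}$$
Its tree, tasks and ranks depend neither on $\nu$ nor on the profits of $I$.

**Lemma 6** *For every feasible set $S$ of $I$ and every $\mathcal B\subseteq\mathcal A$, there is a feasible set $S^+$ of $I^+$, defined without reference to $\nu$ or to profits, with the following property. If $\mathrm{size}(\mathcal B)=1$, then*
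$$w(S^+)=(1-\delta)\,w(S)+\delta\,\mathrm{cov}(\mathcal B)^H .$$

*Proof* Leave a stack $J[\mathbf A,\boldsymbol\pi]$ empty if all entries of $\mathbf A$ belong to $\mathcal B$. In every other stack, select $S$ in every copy of $I$. For each bag $(\boldsymbol\omega,\boldsymbol\pi)$ such that $\mathcal B$ covers all entries of $\boldsymbol\omega$, select one new task $(\boldsymbol\omega,\boldsymbol\pi,\mathbf A)$ with $\mathbf A\in\mathcal B^H$.

Gate $\ell$ of the new staircase carries at most one selected task of rank $\ell$. Each new leaf edge is used by only one task. The selected new tasks use edges only of empty stacks, and these edges have rank greater than $L$. By Lemma 1, the set is feasible.

The empty stacks have total multiplier $\frac\delta H\sum_{j=1}^H\mathrm{size}(\mathcal B)^j=\delta$, so the old tasks contribute $(1-\delta)w(S)$. The new tasks contribute $\delta\,\mathrm{cov}(\mathcal B)^H$. □

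For a far formula, the new tasks cannot pay for the old profit that they displace.

**Lemma 7** *If $\phi$ is far, $\mathrm{OPT}(I)\le V$ and $V\ge20/H$, then $\mathrm{OPT}(I^+)\le V+W/B$.*

*Proof* Let $S$ be feasible in $I^+$. For $\boldsymbol\pi\in\Pi^H$, define
$$\mathcal F(\boldsymbol\pi)=\{\mathbf A:(\boldsymbol\omega,\boldsymbol\pi,\mathbf A)\in S\text{ for some }\boldsymbol\omega\}.$$
Draw $\boldsymbol\pi$ with probability $\mu(\boldsymbol\pi)$, and put $\Gamma=\mathbb E\,\mathrm{cost}(\mathcal F(\boldsymbol\pi))$.

By (F1) at the gates, $S$ contains at most one new task from each bag. If it contains one from $(\boldsymbol\omega,\boldsymbol\pi)$, then $\boldsymbol\omega$ lies in a box of $\mathcal F(\boldsymbol\pi)$. By Lemma 4, the new tasks of $S$ have profit at most
$$\delta\,\mathbb E\,\mathrm{cov}(\mathcal F(\boldsymbol\pi))\le\frac{20}H\,\delta\Gamma. \tag{4}$$

Suppose that $\mathbf A\in\mathcal F(\boldsymbol\pi)_j$, and write $\boldsymbol\pi_{<j}=(\pi_1,\dots,\pi_{j-1})$. Then a new task of $S$ crosses $J[\mathbf A,\boldsymbol\pi_{<j}]$ from its root to the exit vertex of $\pi_j$. It uses the bottom edge of every task of that exit. By (R2) and (F2), the exit $\pi_j$ is open in this stack.

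Apply Lemma 5 to every stack and sum with the multipliers. The old tasks of $S$ have profit at most
$$
\begin{aligned}
&V+\frac WB-V\,\frac\delta H\sum_{j=1}^H\sum_{\mathbf A\in\mathcal A^j}\nu(\mathbf A)\Pr\big[\pi_j\text{ is open in }J[\mathbf A,\boldsymbol\pi_{<j}]\big]\\
&\quad\le V+\frac WB-V\,\frac\delta H\sum_{j=1}^H\sum_{\mathbf A\in\mathcal A^j}\nu(\mathbf A)\Pr\big[\mathbf A\in\mathcal F(\boldsymbol\pi)_j\big]\\
&\quad=V+\frac WB-V\delta\Gamma .
\end{aligned}
$$
Adding (4) and using $V\ge20/H$ proves the lemma. □

### 3.5 Proof of Theorem 7

Let $I_0$ be a single tight edge of rank 1, carrying one task of rank 1 and profit $1/H$. Put $I_{t+1}=I_t^+$. The required instance is $I_D$. Only its profits $w_\phi$ depend on $\phi$.

**Completeness.** Start with the empty set in $I_0$ and apply Lemma 6 with $\mathcal B=\mathcal B_x$ a total of $D$ times. This defines $S_x$ independently of $\phi$. Solving the recurrence gives
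$$w_\phi(S_x)=\beta\,\mathrm{cov}(\mathcal B_x)^H,\qquad\text{where }\beta=1-(1-\delta)^D\ge1-1/e>1/2 .$$
Lemma 2 now yields the completeness claim.

**Soundness.** By (3), the total profit $W_t$ of $I_t$ is at most $DH$ for $t<D$. Thus $W_t/B\le1/(DH)$. If $\phi$ is far, Lemma 7 and induction give
$$\mathrm{OPT}(I_t)\le\frac{20}H+\frac t{DH}.$$
For $t=D$ this is $21/H$.

**Size.** Let $n_t$ be the larger of $|\Omega|+|\mathcal A|$ and the size of $I_t$. Then $n_0=N^{O(r2^r)}$. The instance $I_{t+1}$ has at most $Hn_t^{H+B(H-1)}$ stacks, each of size at most $Bn_t^B$. The numbers of new gates and of new tasks are each at most $n_t^{BH+2H}$. Hence
$$n_{t+1}\le(BH+4)\,n_t^{BH+2H}\le n_t^{3BH}.$$
Since $D\le q^H=2^{O(H\log H)}$, we get $n\le N^K$ for some
$$K=\Theta\big(r2^r(3BH)^D\big)=2^{2^{O(H\log H)}}.$$
The last staircase alone shows that $n\ge|\Omega|\ge N$.

**Numbers.** By induction, no rank exceeds the number of edges. The demands are therefore at most $(2n)^n\le2^{n^2}$.

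Each profit of $I_{t+1}$ is a product of $O(BH)$ factors. Each factor is a profit of $I_t$, the $\nu$-measure of an element or of a set in $\mathcal A$, or one of $\delta$, $1/H$, $1/B$ and $1/W_t$. Here $W_t=1/H+t\delta q^H$. The final profits thus have $K^{O(1)}\log(2|\phi|)$ bits, and the construction runs in the stated time.

**Pathwidth.** Every vertex with several children is a port or the lower end of a staircase. Let $h_t$ be the largest number of ports and lower staircase ends on a root-to-leaf path of $I_t$. Then $h_0=1$ and $h_{t+1}\le BHh_t+2$, so $h_D\le(3BH)^D$.

List the vertices in depth-first preorder. For each vertex, take the set consisting of the vertex, its parent, and all its ancestors with several children. These sets form a path decomposition of width at most $h_D+1$. This is at most $K$ for a suitable constant in the definition of $K$. □

## 4 Applications

### 4.1 Hardness of approximation

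*Proof of Theorem 1* In Theorem 7, a satisfiable formula gives $\mathrm{OPT}>1/2$ and a far formula gives $\mathrm{OPT}\le21/H$. An $(H/42)$-approximation distinguishes these cases. For fixed $H$ the reduction takes polynomial time, so Theorem 4 gives NP-hardness for every constant factor.

For (a), take $H=\lfloor c_1\log\log k/\log\log\log k\rfloor$. If the absolute constant $c_1>0$ is small enough, then $K\le k$.

For (b), take $H=\lfloor c_1\log\log\log N/\log\log\log\log N\rfloor$, so that $K\le\log N$. The reduction then takes quasi-polynomial time, and $N\le n\le N^{\log N}$. It follows that $H=\Omega(\log\log\log n/\log\log\log\log n)$. □

*Proof of Theorem 2* Fix $H=\lceil42C\rceil$. Theorems 4 and 7 reduce 3SAT on $M$ variables, in polynomial time, to $C$-approximating an upward instance of size $n\le M^p$. The constant $p$ depends only on $C$, and the demands are at most $2^{M^{2p}}$. Put $\gamma=1/(4p)$.

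Since $\log^\gamma\Delta\le\sqrt M$, an algorithm as in (a) would decide 3SAT in time $2^{\sqrt M\,\mathrm{poly}(\log M)}$.

For (b), add unused edges until the instance has size $n'=2^{\lceil\sqrt M\rceil}$. The demands are now at most $2^{(\log n')^{1/\gamma}}$, and a polynomial time algorithm would decide 3SAT in time $2^{O(\sqrt M)}$. Both conclusions contradict ETH. □

### 4.2 Extended formulations and CR schemes

*Proof of Theorem 3* Take the instances of Theorem 7 with $H=\lceil42C\rceil$. Let $Q$ be a relaxation of size $s$ with integrality gap at most $C$, given as the image of $\{Y\in\mathcal L:Y\succeq0\}$. By restricting to the smallest face of the semidefinite cone that contains this set, we may assume that it contains a positive definite matrix. This does not increase $s$.

We turn $Q$ into a function space by the standard square-root argument, as in [16]. For each $x\in\{0,1\}^N$, fix a feasible matrix $Y_x$ that maps to the indicator vector of $S_x$. Let $\mathcal U$ be spanned by the entries of $Y_x^{1/2}$, viewed as functions of $x$, together with all polynomials of degree at most $3\kappa$. This space does not depend on any formula, and
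$$\dim\mathcal U\le s^2+(N+1)^{3\kappa}.$$

We claim that $\mathcal U$ refutes every far formula $\phi$. By soundness, $w_\phi\cdot y\le21C/H\le1/2$ for all $y\in Q$. Strong duality for semidefinite programs gives $\lambda\ge0$ and $\Lambda\succeq0$ such that, for every $x$,
$$\tfrac12-w_\phi(S_x)=\lambda+\mathrm{Tr}(\Lambda Y_x)=\lambda+\big\|\Lambda^{1/2}Y_x^{1/2}\big\|_F^2. \tag{5}$$
The right side is a sum of squares of functions in $\mathcal U$.

A nonnegative function of $3\kappa$ Boolean variables is the square of a polynomial of degree at most $3\kappa$. By completeness,
$$w_\phi(S_x)-\beta+\beta\kappa(1-\mathrm{val}_\phi(x)) \tag{6}$$
is therefore also a sum of squares of functions in $\mathcal U$. Adding (5) and (6) and dividing by $\beta\kappa$ shows that the same holds for
$$\Big(1-\frac{\beta-1/2}{\beta\kappa}\Big)-\mathrm{val}_\phi(x).$$
Since $\beta>1/2$, this proves the claim.

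As $\kappa$ is a constant, Theorem 6 gives $s\ge N^{\Omega(\log N/\log\log N)}$. Since $N\le n\le N^K$, this is $n^{\Omega_C(\log n/\log\log n)}$. Finally, a $(b,c)$-balanced CR scheme with $bc\ge1/C$ implies integrality gap at most $C$, so the same bound applies to relaxations with such a scheme. □
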